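# Rates of Mann Iteration That Force the Senter–Dotson Condition: A Threshold in Hilbert Space and a Dichotomy in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a whole Banach space with exactly one fixed point. Xu and Roach showed that the Senter–Dotson inequality holds along every convergent Mann sequence. We ask when it must hold on the whole space. In Hilbert space, with a constant step $t<1/2$, it must do so if every Mann sequence has error $o((1-2t)^{n/2})$. Examples in $\ell_2$ show that $O((1-2t)^{n/2})$ is not enough, and that for $t\ge 1/2$ even finite termination is not enough. The positive result extends to uniformly smooth spaces and variable steps below $1/2$. In $\ell_p$, $1<p<\infty$, $p\ne2$, any rate common to all initial values is enough.

## 1. INTRODUCTION

This paper examines how much the convergence of the Mann process

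$$x_{n+1}=(1-t_n)x_n+t_nTx_n,\qquad x_0\in X,\quad t_n\in[0,1], \tag{$*$}$$

reveals about the mapping $T$.

Throughout, $X$ is a real Banach space and $T:X\to X$ is nonexpansive. The operator $A=I-T$ is then accretive, and $(*)$ is the steepest descent process $x_{n+1}=x_n-t_nAx_n$. Unless we say otherwise, $T$ has exactly one fixed point $x^*$. It satisfies the *Senter–Dotson condition* if there is a strictly increasing $f:R^+\to R^+$, $f(0)=0$, such that

$$\|x-Tx\|\ge f(\|x-x^*\|)\qquad\text{for all }x\in X. \tag{1.1}$$

Under the usual assumptions on the steps, (1.1) is sufficient for strong convergence of $(*)$ [8, 15]. The following is known about its necessity.

(i) Xu and Roach [18, Theorem 2] proved, in uniformly convex spaces, that a convergent Mann sequence satisfies an inequality of the form (1.1) at its own terms, with $f$ depending on the sequence. Their Theorem 1 is a similar statement about strong quasi-accretivity.

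(ii) Convergence from every initial value does not imply (1.1), as the linear operator $Te_j=(1-1/j)e_j$ on $\ell_2$ shows. For linear $T$, however, this can happen only when the convergence is arbitrarily slow. Dichotomies of this kind are due to Bauschke, Deutsch and Hundal [2] and to Badea, Grivaux and Müller [1]. Borodin and Kopecká [4] obtained one for remotest projections.

(iii) For general nonlinear mappings, the converse results known to us assume a rate that is uniform over all initial values near the fixed point; see Kohlenbach, López-Acedo and Nicolae [9] and Luke, Teboulle and Thao [11].

Suppose, then, that every Mann sequence has error $O(r_n)$ for one null sequence $\{r_n\}$, with a constant that depends on $x_0$. Does (1.1) follow, as it does for linear mappings? If not, how small must $r_n$ be?

In Hilbert space the first answer is no, and there is a threshold. For steps $t_n<1/2$ put

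$$P_n=\prod_{i<n}(1-2t_i). \tag{1.2}$$

We show that errors $o(\sqrt{P_n})$ force (1.1), as a case of a result on uniformly smooth spaces (Theorem 1). For constant or square-summable steps we construct mappings of $\ell_2$ whose errors are always $O(\sqrt{P_n})$, although (1.1) fails in every neighbourhood of the fixed point. For constant steps $t\ge1/2$ the errors can even vanish after finitely many iterations (Theorem 2). In $\ell_p$ with $1<p<\infty$ and $p\neq2$, by contrast, the first answer is yes (Theorem 3).

## 2. MAIN RESULTS

The modulus of smoothness of $X$ is

$$\rho(\tau)=\rho_X(\tau)=\sup\{\tfrac12\|x+y\|+\tfrac12\|x-y\|-1:\|x\|=1,\ \|y\|\le\tau\},$$

and $X$ is uniformly smooth if $\rho(\tau)/\tau\to0$ as $\tau\to0$. Since $\rho$ is convex and $\rho(0)=0$, the quantity $R\rho(s/R)$ is nonincreasing in $R$. If $\dim X\ge2$, then $\rho(\tau)\ge(1+\tau^2)^{1/2}-1$, with equality in Hilbert space, and there is an absolute constant $C$ such that

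$$\rho(\lambda\tau)\le C\lambda^2\rho(\tau),\qquad\lambda\ge1; \tag{2.1}$$

see [10, Section 1.e]. Let $z\ne0$, and let $u^*$ be a functional of norm one with $\langle u^*,z\rangle=\|z\|$. The definition of $\rho$ and the bound $\|z+y\|\ge\|z\|+\langle u^*,y\rangle$ give

$$\|z-y\|\le\|z\|-\langle u^*,y\rangle+2\|z\|\,\rho(\|y\|/\|z\|). \tag{2.2}$$

From now on we translate the origin so that $x^*=0$. For every Mann sequence and every $z\in X$ we have $\|x_{n+1}-z\|\le\|x_n-z\|+\|z-Tz\|$. Hence

$$\|x_m\|\ge\|z\|-\|z-x_n\|-(m-n)\|z-Tz\|,\qquad m\ge n. \tag{2.3}$$

**DEFINITION 1.** A sequence $\{z_k\}$ is *stray* if $\inf_k\|z_k\|>0$ and $\eta_k=\|z_k-Tz_k\|\to0$. For such a sequence we write $u_k=z_k/\|z_k\|$, and $u_k^*$ denotes a functional of norm one with $\langle u_k^*,u_k\rangle=1$.

Condition (1.1) fails exactly when a stray sequence exists. Indeed, if there is none, then $g(s)=\inf\{\|x-Tx\|:\|x\|\ge s\}$ is positive for $s>0$ and nondecreasing. As in [18], we may then take $f(s)=sg(s)/(1+s)$.

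**LEMMA 1.** *If $X$ is uniformly smooth and $\{z_k\}$ is stray, then $\langle u_k^*,y\rangle\to0$ for every $y\in X$. In particular, $X$ is infinite-dimensional.*

*Proof.* For $0<s<1$ let $y_s$ solve $y_s=(1-s)y+sTy_s$. Reich's theorem [12] states that, in a uniformly smooth space and when $T$ has a fixed point, $y_s$ converges strongly to a fixed point as $s\to1$. Thus $y_s\to0$. Nonexpansiveness gives

$$\|z_k-y_s\|\le\|z_k-y\|+\frac{s\,\eta_k}{1-s}.$$

Letting $k\to\infty$ and then $s\to1$, we obtain $\liminf_k(\|z_k-y\|-\|z_k\|)\ge0$ for every $y$.

Apply this to $\tau y$ with $\tau>0$, and use (2.2). With $b=\inf_k\|z_k\|$ we get

$$\limsup_k\langle u_k^*,y\rangle\le \frac{2b}{\tau}\,\rho(\tau\|y\|/b).$$

The right side tends to $0$ with $\tau$. Replacing $y$ by $-y$ completes the proof. ∎

Our first theorem passes from individual sequences to the whole space.

**THEOREM 1.** *Let $X$ be uniformly smooth, and let $T:X\to X$ be nonexpansive with exactly one fixed point $x^*$. Suppose that $0<t_n<1/2$ and $\sum t_n=\infty$. If $T$ does not satisfy* (1.1), *then the initial values $x_0$ for which*

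$$\rho_X(\|x_n-x^*\|)=o(P_n) \tag{2.4}$$

*form a set of the first category. In particular, if* (2.4) *holds for every $x_0$, then $T$ satisfies* (1.1).

*Proof.* Let $\{z_k\}$ be stray, and choose $b\in(0,1]$ with $\|z_k\|\ge b$ for all $k$. Let $G_n$ be the map $x_0\mapsto x_n$.

For $t<1/2$, the contraction principle shows that $(1-t)I+tT$ is a bijection of $X$. It multiplies distances by at least $1-2t$. Hence $G_n$ is a bijection and $G_n^{-1}$ has Lipschitz constant at most $1/P_n$.

The sets

$$E_N=\{x:\rho(\|G_nx\|)\le P_n\text{ for all }n\ge N\}$$

are closed, and every point satisfying (2.4) lies in one of them. The boundary of a closed set is nowhere dense. It therefore suffices to show that no interior point of $E_N$ satisfies (2.4).

Suppose that $x_0$ satisfies (2.4) and that $E_N$ contains the closed ball of radius $\delta\le b/2$ about $x_0$. By (2.1) we can fix $n$ such that

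$$b\,\rho(2\|x_n\|/b)\le\tfrac12\delta P_n .$$

Define

$$v_k=G_n^{-1}(x_n+\delta P_nu_k).$$

Then $\|v_k-x_0\|\le\delta$, so $v_k\in E_N$. Moreover,

$$z_k-G_nv_k=(\|z_k\|-\delta P_n)u_k-x_n,\qquad \|z_k\|-\delta P_n\ge b/2.$$

It follows from (2.2) that

$$\|z_k-G_nv_k\|\le\|z_k\|-\delta P_n-\langle u_k^*,x_n\rangle+b\,\rho(2\|x_n\|/b)\le\|z_k\|-\tfrac12\delta P_n-\langle u_k^*,x_n\rangle .$$

By (2.3) and Lemma 1, for each fixed $m\ge n$,

$$\liminf_k\|G_mv_k\|\ge\tfrac12\delta P_n .$$

Since $v_k\in E_N$, this gives $P_m\ge\rho(\delta P_n/2)>0$ for all $m\ge\max\{n,N\}$. But $P_m\to0$, a contradiction. ∎

In Hilbert space, (2.4) says that $\|x_n-x^*\|=o(\sqrt{P_n})$. The next theorem limits any improvement.

**THEOREM 2.** (a) *For each $a\in(0,2)$ there is a nonexpansive $T:\ell_2\to\ell_2$, whose only fixed point is $0$, with the following two properties. First,*

$$\inf\{\|x-Tx\|:\|x\|=s\}=0\qquad\text{for every }s\in(0,1). \tag{2.5}$$

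*Second, if*

$$0<t_n\le\tfrac12,\qquad\sum t_n=\infty,\qquad(1-at_n)^2\ge1-2t_n\quad(n\ge0), \tag{2.6}$$

*then for every $x_0$, and for all sufficiently large $n$ depending on $x_0$ and the steps,*

$$\langle x_n-Tx_n,x_n\rangle\ge a\|x_n\|^2,\qquad\|x_{n+1}\|\le(1-at_n)\|x_n\|. \tag{2.7}$$

(b) *For each $t\in[1/2,1]$ there is a nonexpansive $T:\ell_2\to\ell_2$, whose only fixed point is $0$, which satisfies* (2.5) *and for which every Mann sequence with $t_n\equiv t$ is eventually $0$.*

*Proof.* (a) We construct a firmly nonexpansive mapping $S$ and take $T=2S-I$. The mapping $S$ erases all coordinates below a level $\theta$ that depends on the point. The key will be that, along a Mann sequence, this level decreases no faster than the erased coordinates do.

*Step I. Construction of $S$.* Put $\alpha=a/2$, $c=\alpha/(1-\alpha)$ and $\varepsilon_j=2^{-j}$. For $y\in\ell_2$ define

$$(Dy)_j=\operatorname{sgn}(y_j)\min\{c|y_j|,\varepsilon_j\},\qquad\mu(y)=\|Dy\|^2/c .$$

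Each coordinate function of $D$ is nondecreasing and $c$-Lipschitz. Hence

$$\langle Dy-Dy',y-y'\rangle\ge\frac1c\|Dy-Dy'\|^2\ge\Big(\sqrt{\mu(y)}-\sqrt{\mu(y')}\Big)^2. \tag{2.8}$$

The function $h_j(s)=s+\min\{cs,\varepsilon_j\}$ is an increasing bijection of $R^+$. Since $\alpha=c/(1+c)$,

$$\min\{cs,\varepsilon_j\}=\min\{\alpha h_j(s),\varepsilon_j\}. \tag{2.9}$$

For $x\in\ell_2$ and $\theta>0$, let $y(x,\theta)$ be the vector with coordinates

$$y(x,\theta)_j=\operatorname{sgn}(x_j)\,h_j^{-1}\big((|x_j|-\theta)_+\big).$$

It has finite support and depends continuously on $\theta$ in the $\ell_1$ norm. The moduli of its coordinates are nonincreasing in $\theta$.

For $x\ne0$ consider the equation

$$\theta\,(1-\|y\|_1)=\mu(y),\qquad y=y(x,\theta). \tag{2.10}$$

For small $\theta$ the left side is at most $\theta$, while the right side is bounded away from $0$. For $\theta\ge\|x\|_\infty$ the left side is positive and the right side vanishes. So (2.10) has a root $\theta>0$. At any root we have $y\ne0$, hence $\mu(y)>0$ and $r=1-\|y\|_1\in(0,1]$. For $x=0$ we take $y=0$, $\theta=0$ and $r=1$. In either case there is $\sigma\in\ell_2$ such that

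$$x-y=Dy+\theta\sigma,\qquad\|\sigma\|_\infty\le1,\qquad\langle\sigma,y\rangle=\|y\|_1,\qquad\theta r=\mu(y).$$

Take two such systems, distinguished by primes, and write $\mu=\mu(y)$ and $\mu'=\mu(y')$. We have $\langle\sigma,y-y'\rangle\ge r'-r$ and $\langle\sigma',y'-y\rangle\ge r-r'$. Since $(\theta r')(\theta'r)=\mu\mu'$,

$$\langle\theta\sigma-\theta'\sigma',y-y'\rangle\ge\theta r'+\theta'r-\mu-\mu'\ge-\big(\sqrt\mu-\sqrt{\mu'}\big)^2 .$$

Adding (2.8) gives

$$\langle(x-y)-(x'-y'),\,y-y'\rangle\ge0 .$$

Thus $y$ is uniquely determined by $x$, and $Sx=y$ defines a firmly nonexpansive mapping. Consequently $T=2S-I$ is nonexpansive. Since $|y_j|<|x_j|$ whenever $x_j\ne0$, its only fixed point is $0$.

*Step II. Proof of* (2.5). Fix $s\in(0,1)$. Put $\theta_j=\mu(se_j)/(1-s)$ and $z_j=(h_j(s)+\theta_j)e_j$. Then $\theta_j$ solves (2.10) for $x=z_j$, and $Sz_j=se_j$. As $j\to\infty$ we have $h_j(s)\to s$ and $\theta_j\to0$, so $z_j-se_j\to0$. Therefore $se_j-S(se_j)\to0$, which proves (2.5).

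*Step III. A lower bound for the level.* Put $\lambda_n=2t_n$, so that

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n .$$

Let $\theta_n$ be the level belonging to $x_n$, and let $\mu_n=\mu(Sx_n)$. We claim that

$$\mu_{n+1}\ge(1-\lambda_n)\mu_n. \tag{2.11}$$

This is trivial if $x_n=0$ or $\lambda_n=1$, so assume otherwise. Drop the index $n$, and mark the quantities at time $n+1$ by a plus sign. Set $q=y(x^+,(1-\lambda)\theta)$. Treating the cases $|x_j|>\theta$ and $|x_j|\le\theta$ separately, we find

$$h_j(|q_j|)=|y_j|+(1-\lambda)d_j,\qquad\text{where } d_j=|(Dy)_j| .$$

In particular $|q_j|\le|y_j|$. Since $|y_j|\ge d_j/c$, we also have $\alpha h_j(|q_j|)\ge(1-\alpha\lambda)d_j$. As $d_j\le\varepsilon_j$, (2.9) gives $|(Dq)_j|\ge(1-\alpha\lambda)d_j$. By (2.6),

$$\mu(q)\ge(1-\alpha\lambda)^2\mu\ge(1-\lambda)\mu .$$

*Case I: $\theta^+\le(1-\lambda)\theta$.* Then $|y_j^+|\ge|q_j|$ for all $j$. Hence $\mu^+\ge\mu(q)\ge(1-\lambda)\mu$.

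*Case II: $\theta^+>(1-\lambda)\theta$.* Then $|y_j^+|\le|q_j|\le|y_j|$ for all $j$, so $r^+\ge r$. Hence $\mu^+=\theta^+r^+\ge(1-\lambda)\theta r=(1-\lambda)\mu$.

This proves (2.11). It follows that

$$\theta_n\ge\mu_n\ge\mu_0P_n\qquad(n\ge0). \tag{2.12}$$

*Step IV. Proof of* (2.7). We may assume $x_0\ne0$, so that $\mu_0>0$. If $|x_{0,j}|\le\mu_0$, then induction with (2.12) shows that

$$x_{n,j}=P_nx_{0,j},\qquad(Sx_n)_j=0\qquad\text{for all }n.$$

Only finitely many indices $j$ remain. The definition of $S$ and (2.9) give

$$|x_j|-|(Sx)_j|\ge\min\{\alpha|x_j|,\varepsilon_j\} \tag{2.13}$$

for all $x$ and $j$. Hence $|x_{n+1,j}|\le|x_{n,j}|-\lambda_n\min\{\alpha|x_{n,j}|,\varepsilon_j\}$. Since $\sum\lambda_n=\infty$, each of the remaining indices satisfies $\alpha|x_{n,j}|\le\varepsilon_j$ from some time on.

For all large $n$ we therefore have $|(Sx_n)_j|\le(1-\alpha)|x_{n,j}|$ simultaneously for every $j$. Both inequalities in (2.7) follow.

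(b) Put $N(y)=\sum_j\varepsilon_j|y_j|$, a continuous norm on $\ell_2$, and define

$$\Phi(y)=N(y)+\frac{N(y)^2}{1-\|y\|_1}\quad\text{if }\|y\|_1<1,\qquad\Phi(y)=+\infty\quad\text{otherwise}.$$

The function $u^2/v$ on $\{u\ge0,\ v>0\}$ is convex, increasing in $u$ and nonincreasing in $v$. Hence $\Phi$ is convex. It is lower semicontinuous, because $\|\cdot\|_1$ is lower semicontinuous and $N$ is continuous and positive off $0$.

Let $S$ be its proximal mapping, so that $y=Sx$ minimizes $\Phi(y)+\frac12\|y-x\|^2$. If $y_j\ne0$, differentiation in the $j$th coordinate gives

$$|x_j|\ge|y_j|+\varepsilon_j+N(y)^2 .$$

Since $x_j\to0$, the vector $Sx$ has finite support. Also $|(Sx)_j|\le(|x_j|-\varepsilon_j)_+$ for all $j$. Consequently $S^nx=0$ for all large $n$. On the other hand, for $0<s<1$,

$$\tfrac12\|se_j-S(se_j)\|^2\le\Phi(se_j)\to0 .$$

The mapping $S$ is firmly nonexpansive, so $T=I-(I-S)/t$ is nonexpansive for $t\in[1/2,1]$. It satisfies (2.5), and its Mann sequences with step $t$ are the sequences $\{S^nx_0\}$. ∎

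The stray sequences exhibited above are bounded. The next lemma shows that this cannot be avoided. Its proof is the gliding hump argument familiar from the linear theory.

**LEMMA 2.** *Let $X$ be uniformly smooth, and suppose that $T$ has a stray sequence with $\|z_k\|\to\infty$. For any steps $t_n\in[0,1]$ and any positive null sequence $\{r_n\}$, there is an $x_0$ with $\|x_n\|\ge r_n$ for all $n$.*

*Proof.* Let $R=\max_nr_n$. Choose $0=n_0<n_1<\cdots$ such that $r_n\le R4^{-i}$ for $n\ge n_i$, and put $c_i=3R4^{-i}$. Then $\sum_ic_i=4R$ and $\sum_{l>i}c_l=c_i/3$.

By Lemma 1 and uniform smoothness, we can pass inductively to a subsequence of $\{z_k\}$ such that, after relabelling,

$$\Big|\Big\langle u_i^*,\sum_{l<i}c_lu_l\Big\rangle\Big|+2\|z_i\|\,\rho(4R/\|z_i\|)+n_{i+1}\eta_i\le\frac{c_i}{3}.$$

Let $x_0=\sum_ic_iu_i$. For $n_i\le n<n_{i+1}$, (2.3) and (2.2) give

$$\|x_n\|\ge\langle u_i^*,x_0\rangle-2\|z_i\|\,\rho(4R/\|z_i\|)-n\eta_i\ge c_i-\frac{c_i}3-\frac{c_i}3\ge r_n. \qquad ∎$$

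We now show that in $\ell_p$, $p\neq2$, one stray sequence always produces an unbounded one.

**THEOREM 3.** *Let $1<p<\infty$, $p\ne2$, and let $T:\ell_p\to\ell_p$ be nonexpansive with exactly one fixed point $x^*$. Suppose that $t_n\in[0,1]$ and $\sum t_n(1-t_n)=\infty$. Then exactly one of the following holds.*

(a) *$T$ satisfies* (1.1), *and $x_n\to x^*$ uniformly for $x_0$ in bounded sets.*

(b) *For every positive null sequence $\{r_n\}$ there is an $x_0$ with $\|x_n-x^*\|\ge r_n$ for all $n$.*

*Moreover,* (1.1) *holds if and only if there is a positive null sequence $\{r_n\}$ such that $\|x_n-x^*\|=O(r_n)$ for every $x_0$.*

*Proof.* Suppose first that (1.1) holds. Let $\delta$ be the modulus of convexity of $\ell_p$. We use the standard inequality [7]

$$\|(1-t)x+ty\|\le\|x\|\big(1-2t(1-t)\,\delta(\|x-y\|/\|x\|)\big),\qquad \|y\|\le\|x\|,\ x\ne0 .$$

If $\|x_0\|\le R$ and $\|x_n\|\ge s>0$, it yields

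$$s\le R\prod_{i<n}\big(1-2t_i(1-t_i)\,\delta(f(s)/R)\big).$$

This bounds $n$ in terms of $s$ and $R$. Thus $\omega_R(n)=\sup\{\|x_n\|:\|x_0\|\le R\}$ tends to $0$, which is (a). Every Mann sequence is then $O(r_n)$ for the null sequence

$$r_n=\frac1{n+1}+\sum_{R=1}^\infty\frac{\omega_R(n)}{R\,2^R}.$$

Conversely, (b) applied to $\{\sqrt{r_n}\}$ excludes any common rate $O(r_n)$. So it remains to prove that the failure of (1.1) implies (b).

Let $\{z_k\}$ be stray. By Lemma 2 we may assume that it is bounded. The coordinates of $u_k^*$ have moduli $|u_{k,j}|^{p-1}$, so Lemma 1 shows that $z_k\to0$ coordinatewise. After passing to a subsequence and adding a null sequence, we may assume that the $z_k$ have disjoint supports and that $\|z_k\|\ge b>0$.

Fix $N\ge3$ and define

$$K=\Big\{c\in R^N:\ (I-T)\Big(\sum_{i=1}^Nc_iz_{k+i}\Big)\to0\ \text{ as }k\to\infty\Big\}.$$

This set is closed, and it contains $0$ and the unit vectors $e_1,\dots,e_N$. We shall prove that

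$$(\tfrac12,\dots,\tfrac12)\in K. \tag{2.14}$$

*Step I. $K$ is closed under $p$-means.* Given weights $w_1,\dots,w_m>0$, let $M(s_1,\dots,s_m)$ be the unique real number $s$ minimizing $\sum_lw_l|s-s_l|^p$. The function $M$ is continuous and commutes with all affine maps of the line. We apply it to vectors coordinatewise.

Let $c^1,\dots,c^m\in K$ and $\bar c=M(c^1,\dots,c^m)$. Put

$$y_k^l=\sum_ic_i^lz_{k+i},\qquad\bar y_k=\sum_i\bar c_iz_{k+i},\qquad\Psi_k(y)=\sum_lw_l\|y-y_k^l\|^p .$$

Since the supports are disjoint, $\bar y_k=M(y_k^1,\dots,y_k^m)$. Hence $\bar y_k$ minimizes $\Psi_k$ over $\ell_p$. By nonexpansiveness,

$$\Psi_k(T\bar y_k)\le\sum_lw_l\big(\|\bar y_k-y_k^l\|+\|y_k^l-Ty_k^l\|\big)^p=\Psi_k(\bar y_k)+o(1).$$

The function $\|\cdot\|^p$ is uniformly convex on bounded subsets of $\ell_p$ [17, Theorem 2]. Comparing the minimum $\Psi_k(\bar y_k)$ with the value at the midpoint of $\bar y_k$ and $T\bar y_k$, we conclude that $\bar y_k-T\bar y_k\to0$. Thus $\bar c\in K$.

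For $m=2$, varying the weights produces every point of the open segment between $c^1$ and $c^2$. In particular, $K$ is convex.

*Step II. The tangent half-spaces of $K$.* This step is a form of the known description of optimal sets in $\ell_p$, due to Westphal [16] and to Davis and Enflo [5]; the notion goes back to Beauzamy and Maurey [3]. We give a direct proof.

A closed convex subset of $R^N$ with nonempty interior is the intersection of its tangent half-spaces, that is, of its supporting half-spaces at those boundary points where there is only one [13, Theorem 18.8]. Let $\{c:\langle\nu,c\rangle\le\beta\}$ be tangent to $K$ at $c^0$. Whenever $\langle\nu,v\rangle<0$, we then have $c^0+sv\in K$ for all small $s>0$.

Take $m=3$ and equal weights. If $\langle\nu,v^l\rangle<0$ for $l=1,2,3$, then Step I gives $c^0+sM(v^1,v^2,v^3)\in K$ for small $s>0$. Hence $\langle\nu,M(v^1,v^2,v^3)\rangle\le0$. Since $M$ is continuous and odd, it follows that

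$$\langle\nu,M(v^1,v^2,v^3)\rangle=0\qquad\text{whenever }\langle\nu,v^l\rangle=0\text{ for }l=1,2,3. \tag{2.15}$$

Suppose that $\nu$ has three nonzero coordinates, say the first three. Take

$$v^1=e_1/\nu_1-e_3/\nu_3,\qquad v^2=e_2/\nu_2-e_3/\nu_3,\qquad v^3=0 .$$

For scalars we have $M(1,0,0)=\gamma$ and $M(1,1,0)=1-\gamma$, where $\gamma=(1+2^{1/(p-1)})^{-1}$. So (2.15) reads $2\gamma-(1-\gamma)=0$. This forces $p=2$, which is excluded.

Thus $\nu$ has at most two nonzero coordinates. Since $0$ and the $e_i$ lie in $K$, we have $\beta\ge0$ and $\beta\ge\nu_i$ for all $i$. Therefore $\frac12\sum_i\nu_i\le\beta$. This proves (2.14).

*Step III. Conclusion.* The vectors $\frac12(z_{k+1}+\dots+z_{k+N})$ have norm at least $\frac12bN^{1/p}$. By (2.14), their images under $I-T$ tend to $0$ as $k\to\infty$. Choosing $k$ large for each $N$, we obtain a stray sequence whose norms tend to infinity. Lemma 2 now gives (b). ∎

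## 3. CONSEQUENCES AND CONCLUDING REMARKS

(i) *The threshold in $\ell_2$.* For a constant step $t<1/2$, take

$$a=\frac{1-\sqrt{1-2t}}{t}$$

in Theorem 2(a). Then (2.6) holds with equality in its last condition, and every Mann sequence is $O((1-2t)^{n/2})$. Hence $o$ cannot be replaced by $O$ in Theorem 1. Theorem 2(b) shows that for constant steps $t\ge1/2$ no rate suffices.

For $a=1$ the last condition in (2.6) is automatic. A single mapping then satisfies (2.5) and has errors $O(\prod_{i<n}(1-t_i))$ for all steps in $(0,1/2]$ with divergent sum. This is the rate of the Mann process for a constant mapping. If $t_n<1/2$ for all $n$, it is $O(\sqrt{P_n})$ when $\sum t_n^2<\infty$, and it is $P_n^{1/2+o(1)}$ when $t_n\to0$.

(ii) *Steepest descent.* Xu and Roach interpret their Theorem 1 as showing that, in a certain sense, the strongly quasi-accretive operators form the largest class on which steepest descent works [18, Section 3]. Let $A=I-T$, with $T$ from Theorem 2(a) and $a=1$. This operator is monotone and Lipschitzian. It satisfies their condition (I), since $\langle Ax,x\rangle\ge\frac12\|Ax\|^2$.

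By (2.7), every sequence with steps in $(0,1/2]$ and divergent sum eventually satisfies their criterion with the same linear function $\phi(s)=s$. Yet, by (2.5), $A$ is not strongly quasi-accretive on any ball about its zero. Their criterion therefore cannot be transferred from the sequences to the operator, even when it eventually holds in this linear form along all of them.

(iii) *Finite termination.* The proximal point algorithm terminates finitely at a sharp minimum [6, 14]. The function $\Phi$ in Theorem 2(b) shows that the converse fails in $\ell_2$. The algorithm with unit parameter reaches the unique minimizer from every starting point, although $\Phi$ has minimizing sequences with no convergent subsequence.

(iv) *Homogeneous mappings.* If $T$ is positively homogeneous, a stray sequence can be rescaled to an unbounded one. So, by Lemma 2, in every uniformly smooth space a positively homogeneous nonexpansive mapping whose only fixed point is $0$ either satisfies (1.1) or has arbitrarily slow Mann sequences.

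*Remark.* Uniqueness of the fixed point is needed in Theorems 1 and 3. On $\ell_p$ define

$$(Tx)_j=x_j-2\operatorname{sgn}(x_j)\min\{(|x_j|-1)_+,2^{-j}\}.$$

This mapping is nonexpansive, and its fixed point set is $F=\{x:\|x\|_\infty\le1\}$. Only finitely many coordinates of a given $x_0$ ever move. For $0<t_n<1/2$ with $\sum t_n=\infty$, every Mann sequence therefore converges with error $O(P_n)$. Nevertheless $d(2e_j,F)=1$, while $2e_j-T(2e_j)\to0$.

We have proved Theorem 1 to be sharp only in Hilbert space, and for the steps listed in (i). We do not know whether the dichotomy of Theorem 3 holds in $L_p[0,1]$, $p\ne2$.
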